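# Irreducible Personalization Bias: A Short Proof for Every Smoothing Weight

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph smoothing lets decentralized clients share information, but it also moves their models away from their own optima. Dogani, Khastkhodaei, Khunjush, and Laoutaris state a lower bound on this bias for smooth, strongly convex losses whose minimizers include two separated clusters, each holding a fixed fraction of the clients. They sketch a perturbation argument for sufficiently small smoothing weights. We give a complete proof in a few lines, using the first-order optimality condition, the Laplacian's spectral gap, and the triangle inequality. It yields explicit constants and covers every positive smoothing weight. Under the same cluster condition, the underlying inequality needs only Lipschitz gradients and holds at every stationary point. Quadratic losses on complete graphs attain it.

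**Additional Key Words and Phrases:** personalized federated learning, decentralized learning, Laplacian regularization, algebraic connectivity, lower bounds

## 1 Introduction

In personalized decentralized learning, each client keeps its own model and collaborates over a communication graph. A common formulation penalizes differences between neighboring models [7, 8]. When the graph joins dissimilar clients, this penalty creates a bias that further optimization cannot remove. Dogani et al. [3, Thm. 2] bound the bias from below in terms of connectivity and cluster separation. This is the theorem announced in their abstract, and it motivates their system, *SemanticDFL*.

**Challenges.** The only argument we know for the theorem is the sketch in [3, App. A]. It expands the regularized minimizer in the smoothing weight $\gamma$, which has three costs:

- *Extra regularity.* The expansion uses the implicit function theorem and an inverse Hessian. The hypotheses do not ensure that this Hessian exists.
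- *Remainder control.* An $O(\gamma^2)$ term must be bounded and absorbed, and the sketch does not carry this out.
- *Restricted range.* The conclusion holds only below an unspecified threshold $\bar\gamma$.

**Our Proposal.** We work directly at the regularized solution and use two observations:

i) *Small bias forces near-consensus.* Near the local optima the gradients are small, so they can balance only a small disagreement.

ii) *Clustered optima are far from consensus.* No single model is close to both cluster centers.

The triangle inequality turns these observations into the bound.

**Our Contribution.** We prove the theorem of [3] at full strength, with no Hessian, matrix inverse, expansion, or remainder. The ingredients are standard. The simplification comes from applying the spectral inequality at the regularized solution, whereas the sketch applies it at the local optima.

**Our Findings.** For losses with Lipschitz gradients and two separated clusters, each holding at least a $\beta$ fraction of the clients (Assumptions 1–2), we show:

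- **A bound without convexity.** An explicit lower bound holds at every stationary point and for every $\gamma>0$ (Theorem 1).
- **The original theorem.** For $L_s$-smooth, $\mu$-strongly convex losses, the bound of [3] follows with $c_1=\beta\mu^2/L_s^2$, $c_2=1$, and no threshold (Corollary 1).
- **Tightness.** Quadratic losses on complete graphs give equality in Theorem 1 (Proposition 1).

## 2 Background and Related Work

### 2.1 Preliminaries

**Objective.** Let $G=(V,E)$ be an undirected graph on $n\ge2$ clients, with maximum degree $d_{\max}$. Client $i$ has a loss $f_i:\mathbb R^p\to\mathbb R$. For $\gamma>0$, counting each edge once, define

$$
g_\gamma(w)=\sum_{i\in V} f_i(w_i)+\gamma\sum_{\{i,j\}\in E}\|w_i-w_j\|^2 .
$$

For a configuration $x=(x_i)_{i\in V}$, write $\|x\|_n=\big(\frac1n\sum_i\|x_i\|^2\big)^{1/2}$. Let $\bar x$ be the configuration whose entries all equal $\frac1n\sum_i x_i$.

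**Laplacian.** The Laplacian $L$ acts by $(Lx)_i=\sum_{j:\{i,j\}\in E}(x_i-x_j)$. Its eigenvalues as an $n\times n$ matrix are $0=\lambda_1\le\lambda_2\le\dots\le\lambda_n$, and $\lambda_2$ is the algebraic connectivity [4]. We use two standard facts:

$$
\lambda_2\|x-\bar x\|_n\le\|Lx\|_n,\qquad \lambda_2\le 2d_{\max}. \tag{1}
$$

The first holds in each of the $p$ coordinates, because $L$ is symmetric, annihilates constants, and has eigenvalues at least $\lambda_2$ on their orthogonal complement. The second follows from $(n-1)\lambda_2\le\operatorname{tr}L\le nd_{\max}$.

### 2.2 Related Work

**Exact bias formulas.** Chen and Liu [2, Thm. 2] diagonalize the bias for squared-distance losses. In that special case, the spectral factor in our Theorem 1 can be read from their formula. Nassif et al. [7, Lemma 1 and Eq. (31)] treat twice-differentiable, strongly convex losses. They start from the same optimality condition as we do and express the bias through averaged Hessians and block-matrix inverses.

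**Distance to consensus.** Bounding disagreement by gradient size divided by a spectral gap is a familiar step in decentralized optimization; see Yuan et al. [10, Lemma 1] and, without convexity, Zeng and Yin [11, Prop. 1]. Hanzely and Richtárik [5] give the corresponding identity for a penalty on deviations from the mean. Our inequality (4) is an instance of this idea. Jung [6] uses algebraic connectivity to bound disagreement within a cluster.

**Benefits of coupling.** Bias is only one part of the effect of collaboration. For quadratic losses, Xu et al. [9] give conditions under which noise reduction outweighs it.

**Beyond the perturbation argument.** The statement we prove is due to Dogani et al. [3]. Their sketch already contains stationarity, the spectral inequality, and a between-cluster variance estimate. We show that these ingredients, together with Lipschitz gradients, suffice without the expansion.

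### 2.3 Motivation

Suppose each $f_i$ is $L_s$-smooth and $\mu$-strongly convex, with minimizer $w_i^\star$, and let $w^\gamma$ minimize $g_\gamma$. For clusters with separation $\delta$, dispersion $\epsilon$, and balance $\beta$, Theorem 2 of [3] asserts

$$
\frac1n\sum_i\|w_i^\gamma-w_i^\star\|^2\;\ge\;c_1\left(\frac{\gamma\lambda_2}{\mu+4\gamma d_{\max}}\right)^2\delta^2-c_2\,\epsilon^2 \tag{2}
$$

for all $\gamma$ in some interval $(0,\bar\gamma]$. The constants $c_1,c_2>0$ may depend only on $\mu$, $L_s$, and $\beta$.

A Hessian expansion does not cover this whole class. For $\mu<L_s$, the loss $\frac\mu2x^2+\frac{L_s-\mu}{2}\max(x,0)^2$ satisfies the hypotheses but has no second derivative at its minimizer.

### 2.4 Assumptions

**Assumption 1 (Smoothness).** Each $f_i$ has an $L_s$-Lipschitz gradient, with $L_s>0$, and $w_i^\star$ is a point with $\nabla f_i(w_i^\star)=0$.

**Assumption 2 (Two clusters).** For some $\beta,\delta>0$ and $\epsilon\ge0$, there are disjoint sets $C_1,C_2\subseteq V$, each of size at least $\beta n$, and centers $\theta_1,\theta_2\in\mathbb R^p$ such that

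$$
\|\theta_1-\theta_2\|\ge\delta,\qquad \frac1n\sum_{k=1}^2\sum_{i\in C_k}\|w_i^\star-\theta_k\|^2\le\epsilon^2 .
$$

The balance condition is the one used in [3]. That paper names separation and dispersion without giving formulas, so Assumption 2 is chosen to cover the usual readings. It holds if the centers are $\delta$-separated and $\epsilon$ bounds the maximum or root-mean-square distance to them. It also holds if the clusters have diameter at most $\epsilon$ and mutual distance at least $\delta$: take any member of each as its center. Clients outside $C_1\cup C_2$ are unrestricted.

### 2.5 Scope and Limitations

Like (2), our bound concerns distance in parameter space and does not measure test error. For nonconvex losses, the distance is to the chosen points $w_i^\star$.

The paper [3] also states a separate stationarity rate, its Theorem 1. As printed, that rate omits a factor $L_s$ and can fail when $L_s>3$. Appendix A gives a counterexample and proves the corrected rate by a known argument. Section 3 does not depend on it.

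## 3 Theoretical Analysis

### 3.1 The bias bound

**Theorem 1 (Bias at every stationary point).** *Under Assumptions 1–2, let $\gamma>0$ and put $a=2\gamma\lambda_2$. Every stationary point $w$ of $g_\gamma$ satisfies*

$$
\|w-w^\star\|_n\;\ge\;\frac{a}{L_s+a}\left(\sqrt{\beta/2}\;\delta-\epsilon\right). \tag{3}
$$

*Proof.* Write $b=\|w-w^\star\|_n$. Stationarity says that $2\gamma(Lw)_i=\nabla f_i(w_i^\star)-\nabla f_i(w_i)$. By (1) and smoothness,

$$
a\,\|w-\bar w\|_n\le2\gamma\|Lw\|_n\le L_s\,b. \tag{4}
$$

Let $m$ be the mean of the $w_i$. Form $z$ from $w^\star$ by replacing each entry in $C_k$ with $\theta_k$, so that $\|z-w^\star\|_n\le\epsilon$. Each center occurs at least $\beta n$ times in $z$, so

$$
\delta^2\le2\|\theta_1-m\|^2+2\|\theta_2-m\|^2\le\frac2\beta\,\|z-\bar w\|_n^2 .
$$

The triangle inequality along $z,\ w^\star,\ w,\ \bar w$ now gives

$$
\sqrt{\beta/2}\;\delta\le\|z-\bar w\|_n\le\epsilon+b+\|w-\bar w\|_n .
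$$

Multiplying by $a$ and using (4), we get $a\big(\sqrt{\beta/2}\,\delta-\epsilon\big)\le(a+L_s)\,b$. □

**Corollary 1 (Theorem 2 of [3], for every weight).** *Under Assumptions 1–2, suppose each $f_i$ is also $\mu$-strongly convex, with $\mu>0$. Then (2) holds for every $\gamma>0$, with $c_1=\beta\mu^2/L_s^2$ and $c_2=1$.*

*Proof.* The minimizer $w^\gamma$ is stationary. Put $b=\|w^\gamma-w^\star\|_n$ and $q=\gamma\lambda_2/(\mu+4\gamma d_{\max})$. Since $\mu\le L_s$ and $a\le4\gamma d_{\max}$,

$$
\frac{2\mu}{L_s}\,q\le\frac{a}{L_s+a}\le1 .
$$

Thus (3) gives $b+\epsilon\ge\sqrt{2\beta}\,(\mu/L_s)\,q\,\delta$. Hence $b^2+\epsilon^2\ge\frac12(b+\epsilon)^2\ge c_1q^2\delta^2$. □

### 3.2 Tightness and gossip fixed points

**Proposition 1 (Equality on complete graphs).** *Let $G$ be complete, let $\beta n\le n/2$ be a positive integer, and let $0\le\epsilon\le\sqrt{\beta/2}\,\delta$. For every $L_s>0$, there are quadratic losses satisfying Assumptions 1–2 for which (3) is an equality for all $\gamma>0$.*

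*Proof.* Take disjoint sets $C_1,C_2$ of size $\beta n$, a unit vector $e$, and centers $\pm\delta e/2$. Put $s=\delta/2-\epsilon/\sqrt{2\beta}\ge0$. Let $w_i^\star$ equal $se$ on $C_1$, $-se$ on $C_2$, and $0$ elsewhere. With $f_i(x)=\frac{L_s}2\|x-w_i^\star\|^2$, both assumptions hold.

The configuration $w^\star$ has mean zero, so $Lw^\star=nw^\star=\lambda_2w^\star$. The unique stationary point is therefore $w=\frac{L_s}{L_s+a}w^\star$. Its bias is $\frac a{L_s+a}\|w^\star\|_n$, and $\|w^\star\|_n=\sqrt{2\beta}\,s=\sqrt{\beta/2}\,\delta-\epsilon$. □

**Remark 1 (Gossip fixed points).** Let $M$ be symmetric and doubly stochastic, with second-largest eigenvalue $\nu$, and let $\eta>0$. A fixed point of the update $w_i\leftarrow\sum_jM_{ij}w_j-\eta\nabla f_i(w_i)$ satisfies the stationarity equation with $(I-M)/\eta$ in place of $2\gamma L$, a correspondence used in [10]. Under Assumptions 1–2, the same proof gives (3) with $a=(1-\nu)/\eta$.

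## 4 Conclusion

For smooth losses, a stationary configuration close to the local optima must also be close to consensus. Two large, separated clusters limit how close it can be to both. This proves the personalization-bias theorem of Dogani et al. with explicit constants and for every positive smoothing weight.

## A The Companion Stationarity Rate

### A.1 Setup and assumptions

Theorem 1 of [3] is analyzed through a surrogate iteration $x_{t+1}=x_t-\eta v_t$ for one client. We spell out the model used in that analysis, and our claims concern this surrogate only.

All losses $F_j$ are $L_s$-smooth. The client's own loss $F$ has finite infimum $F^\star$, and $x_0$ is fixed. The vector $v_t$ averages one stochastic gradient from each peer in a set $S_t$, evaluated at an iterate at most $\Delta_{\max}$ rounds old. The size $K_t=|S_t|$ satisfies $1\le K_t\le K$ and $\mathbb E[1/K_t]=1/K_{\rm eff}$.

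Let $\mathbb E_t$ condition on the past, the selected peers, and their delays. Under this conditioning, the stochastic gradients are independent and unbiased, with variance at most $\sigma^2$ and second moment at most $B^2$. An ideal set $O_t$ of $K$ peers satisfies

$$
|S_t\cap O_t|=r_tK,\qquad \Big\|\nabla F(x_t)-\frac1K\sum_{j\in O_t}\nabla F_j(x_t)\Big\|\le\zeta_{\rm align}.
$$

Put $h_t=\mathbb E_tv_t$ and $u_t=\frac1{K_t}\sum_{j\in S_t}\nabla F_j(x_t)$. The staleness error is $\zeta_{\rm stale}^2=\sup_t\mathbb E\|h_t-u_t\|^2$. The total mismatch of [3], with its recall term averaged over $T\ge1$ rounds, is

$$
\zeta^2=3\Big(\zeta_{\rm align}^2+\frac{4B^2}T\sum_{t<T}\mathbb E(1-r_t)^2+\zeta_{\rm stale}^2\Big).
$$

### A.2 The corrected rate

**Proposition 2 (Stationarity).** *In this setting, if $0<\eta\le1/L_s$, then $\zeta_{\rm stale}\le L_s\eta\Delta_{\max}B$ and*

$$
\frac1T\sum_{t<T}\mathbb E\|\nabla F(x_t)\|^2\le\frac{2(F(x_0)-F^\star)}{\eta T}+\frac{L_s\eta\sigma^2}{K_{\rm eff}}+\zeta^2. \tag{5}
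$$

*Proof.* We use the standard descent argument for biased gradients, as in [1]. Smoothness, $L_s\eta\le1$, and $\mathbb E_t\|v_t\|^2\le\|h_t\|^2+\sigma^2/K_t$ give

$$
\begin{aligned}
\mathbb E_tF(x_{t+1})-F(x_t)&\le-\eta\langle\nabla F(x_t),h_t\rangle+\frac\eta2\|h_t\|^2+\frac{L_s\eta^2\sigma^2}{2K_t}\\
&=-\frac\eta2\|\nabla F(x_t)\|^2+\frac\eta2\|h_t-\nabla F(x_t)\|^2+\frac{L_s\eta^2\sigma^2}{2K_t}.
\end{aligned}
$$

The uniform distributions on $S_t$ and $O_t$ share mass $r_t$, so their $\ell_1$ distance is $2(1-r_t)$. Jensen's inequality gives $\|\nabla F_j\|\le B$. Therefore

$$
\|h_t-\nabla F(x_t)\|\le\zeta_{\rm align}+2(1-r_t)B+\|h_t-u_t\| .
$$

The expected square of the right side, averaged over $t<T$, is at most $\zeta^2$. Taking expectations and summing the descent inequality proves (5).

Finally, smoothness gives $\|h_t-u_t\|\le L_s\eta\sum_{s=\max(0,t-\Delta_{\max})}^{t-1}\|v_s\|$. Since $\mathbb E\|v_s\|^2\le B^2$, Minkowski's inequality gives the bound on $\zeta_{\rm stale}$. □

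### A.3 The missing smoothness factor

The printed statement assumes $\eta\le1/(2L_s)$ and has $2\eta\sigma^2/K_{\rm eff}+8\zeta^2$ in place of the last two terms of (5). It follows from (5) when $L_s\le2$. The calculation in [3, App. C.4] also carries the factor $L_s$ until its last step.

For any $L_s>3$, the printed statement fails on the following example. Give two clients the same loss on $\mathbb R$, defined by $F(0)=0$ and $F'(x)=L_s\max(-1,\min(x,1))$. Add independent uniform noise $\xi_t\in\{-1,1\}$ to the gradients, and take $K=1$, perfect recall, and no delay. Then $\sigma=1$, $B^2=L_s^2+1$, and $\zeta=0$.

Start at $x_0=0$ with $\eta=1/(2L_s)$. By induction, $|x_t|\le1/L_s$ and $x_{t+1}=x_t/2-\eta\xi_t$. Hence $\mathbb E[F'(x_t)^2]=(1-4^{-t})/3$. The left side of (5) tends to $1/3$, while the printed bound equals $1/L_s<1/3$ for every $T$.
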